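\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{\sc On the Limits of Exact Inference from the Sufficient Statistic for Hybrid Censored Exponential Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Koley and Kundu (\textit{Metrika}, 2017) derived the exact distributions of the maximum likelihood estimators of two exponential competing risks means $\theta_1,\theta_2$ under generalized progressive hybrid censoring, and inverted them to obtain confidence intervals. We determine how close to exact such intervals can be made, within the class of nonrandomized functions of the sufficient statistic. For every censoring scheme and every level, no confidence set for $\theta_1$ in this class is exact. The nominal coverage can be attained on a set $B$ of values of $\theta_2$ if and only if $\sum_{b\in B}b<\infty$. Among rational functions of $(\theta_1,\theta_2)$, only functions of the total failure rate have exact confidence sets. We then consider monotone confidence limits for a rare cause. Let $k$ be the guaranteed number of failures, let the probability of the cause range over $[\rho,2\rho]$, and let $k\rho\to\infty$ and $\rho\sqrt{k}\to s<\infty$. For all schemes, the worst-case coverage error is at least $\{\varphi(z)\Psi(s)+o(1)\}/\sqrt{k\rho}$, where $\varphi(z)$ is the normal density at the nominal quantile and $\Psi(s)$ is the amplitude of a normally smoothed sawtooth. An explicit limit attains this bound when the sample size is $O(k)$ and the maximal number of failures exceeds $k$ by a fixed proportion.
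\end{abstract}

\noindent {\sc Key Words and Phrases:} Competing risks; generalized progressive hybrid censoring; similar region; M\"untz space; minimax coverage error; variation diminishing property.

\noindent {\sc AMS Subject Classifications:} 62F25, 62N01, 62N05.

\section{\sc Introduction}

Life tests usually end with few failures, and so there is much interest in confidence intervals whose coverage equals the nominal level in finite samples. For exponential lifetimes the standard route is to find the distribution function of the maximum likelihood estimator (MLE) and invert it, see for example Chen and Bhattacharyya \cite{chen}. Kundu and Basu \cite{basu} took this route for competing risks under the latent failure time model of Cox \cite{cox}, and it has since been followed for many censoring schemes.

One of these is the generalized progressive hybrid censoring scheme of Cho et al.\ \cite{cho}. The experimenter fixes integers $1\le k<m\le n$, a time $T>0$, and non-negative integers $R_1,\ldots,R_m$ with sum $n-m$. Of the $n$ units on test, $R_i$ survivors are withdrawn at the $i$-th failure time $Z_i$. The test ends at $T^*=\max\{Z_k,\min\{T,Z_m\}\}$, so at least $k$ failures are seen. Koley and Kundu \cite{koley} studied this scheme for two independent exponential causes with means $\theta_1$ and $\theta_2$. They found the exact conditional distributions of the MLEs, and compared the resulting confidence intervals, which they call exact, with bootstrap and Bayesian intervals.

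The inversion method needs the distribution function to be monotone in the parameter, and the equations for the endpoints to be solvable. These requirements have been examined by Balakrishnan and Iliopoulos \cite{BI}, Balakrishnan et al.\ \cite{BCI} and, for competing risks, Iliopoulos \cite{ilio}. With two causes there is a further difficulty. The distribution of $\widehat\theta_1$ involves $\theta_2$, which in practice is replaced by its MLE, see Koley et al.\ \cite[Section 4.1]{KKG}. The argument for exactness does not survive this substitution. It is natural to ask whether a better treatment of $\theta_2$ would restore exactness, and if not, how small the coverage error can be made.

In this paper we study both questions for nonrandomized procedures that depend on the data through the sufficient statistic. The three kinds of interval in \cite{koley} are of this type, apart from Monte Carlo error. We prove that no such confidence set for $\theta_1$ is exact, and we characterize the sets of values of $\theta_2$ on which exactness is possible. We also identify all rational functions of $(\theta_1,\theta_2)$ that have exact confidence sets. For monotone limits and a rare cause we obtain an asymptotic lower bound on the worst-case coverage error, valid for all schemes. The bound is attained, including its constant, when $n=O(k)$ and $\liminf m/k>1$.

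The closest earlier work on the first question concerns the Behrens--Fisher problem, see Linnik \cite{linnik}, from whom we take the idea of continuing the similarity identity to complex parameter values. In that problem nonexistence requires regularity conditions, and irregular nonrandomized similar tests do exist for sample sizes of different parity. Here only measurability is assumed. The result is also not the familiar one for discrete data, because the sufficient statistic has no atoms. On the second question, sawtooth coverage errors of given binomial and Poisson intervals are well known, see Hall \cite{hall} and Brown et al.\ \cite{BCD}. In the present model the total time on test smooths the sawtooth, and we show exactly how much smoothing a monotone limit can extract from it. We have not found these results in the literature.

The model is set out in Section 2. Section 3 contains the results on exact confidence sets, and Section 4 those on the least coverage error. Section 5 concludes, and the proofs are collected in the Appendix.

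\section{\sc Notations and Model Description}

\subsection{\sc Notations}
\begin{eqnarray*}
\lambda,\ p: && \lambda=1/\theta_1+1/\theta_2 \hbox{ and } p=1/(\lambda\theta_1), \hbox{ the probability of Cause 1.}\\
\gamma_j: && \textstyle\sum_{i=j}^m(1+R_i), \hbox{ the number at risk just before } Z_j;\ \gamma_{m+1}=0.\\
N(t): && \hbox{number of } j\le m \hbox{ with } Z_j\le t.\\
J: && \max\{k,N(T)\}, \hbox{ the number of observed failures.}\\
D_1,\ D_2: && \hbox{numbers of observed failures from the two causes.}\\
W: && \textstyle\int_0^{T^*}\gamma_{N(t)+1}\,dt, \hbox{ the total time on test.}\\
S: && (D_1,J,W).\\
\beta,\ z: && \hbox{the nominal level } \beta\in(0,1) \hbox{ and } z=\Phi^{-1}(\beta).\\
\xi: && \hbox{a standard normal variable, with density } \varphi \hbox{ and CDF } \Phi.\\
\saw(y): && \lfloor y+1/2\rfloor-y.
\end{eqnarray*}
Note that $n=\gamma_1>\cdots>\gamma_m$ and $\gamma_j\ge m-j+1$.

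\subsection{\sc Model description}

Each unit has two independent exponential latent lifetimes with means $\theta_1,\theta_2$, and fails at the smaller one. The normalized spacings $Y_j=\lambda\gamma_j(Z_j-Z_{j-1})$, with $Z_0=0$, are independent standard exponential variables, see \cite{BC}. We write $G_j=Y_1+\cdots+Y_j$. The causes of the failures are independent of each other and of the failure times. Hence, given $(J,W)$, the count $D_1$ is $\Bin(J,p)$. The likelihood is proportional to $\theta_1^{-D_1}\theta_2^{-D_2}e^{-\lambda W}$, so $S$ is sufficient and $\widehat\theta_i=W/D_i$ when $D_i>0$, see \cite{koley}.

A \emph{confidence set based on $S$} for a real function $\psi(\theta_1,\theta_2)$ is a set $C(S)\subset\mathbb R$ such that, for each $c$, the values of $S$ with $c\in C(S)$ form a Borel set. It may be empty, unbounded or disconnected. Its \emph{coverage} is $P_{\theta_1,\theta_2}\{\psi(\theta_1,\theta_2)\in C(S)\mid\cE\}$. Here $\cE$ is the sure event, or $\{D_1>0\}$, or $\{D_1>0,D_2>0\}$. Unless otherwise stated, the results hold for each of the three choices.

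\section{\sc Main Result: Existence of Exact Confidence Sets}

In this section the censoring scheme and the level $\beta$ are arbitrary and fixed. An uncountable sum of positive numbers is infinite.

\begin{theorem}\label{t1}
Let $B\subset(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\sum_{b\in B}b=\infty$, then for every confidence set for $\theta_1$ based on $S$, and for every $\theta_1>0$, there is a $\theta_2\in B$ at which the coverage differs from $\beta$.
\item[(b)] If $\sum_{b\in B}b<\infty$, then some confidence set for $\theta_1$ based on $S$ has coverage exactly $\beta$ for all $\theta_1>0$ and all $\theta_2\in B$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\noindent {\bf Comment:} Exactness is possible at all $\theta_2\in\{1,1/4,1/9,\ldots\}$, but not at all $\theta_2\in\{1,1/2,1/3,\ldots\}$, and not on any interval. In particular, for each $\theta_1$ the interval of \cite{koley} has its nominal coverage for at most countably many $\theta_2$, whatever function of $S$ is reported when an endpoint does not exist. The same is true of any iterated parametric bootstrap interval computed without Monte Carlo error, and of credible intervals under any prior.

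\begin{corollary}
Fix $\theta_1$. If the distribution of a real Borel function $q(S,\theta_1)$ is the same for all $\theta_2$ in an open interval, then $q(S,\theta_1)$ is almost surely constant.
\end{corollary}
\begin{proof}
Otherwise some event $\{q(S,\theta_1)\le c\}$ has a constant probability in $(0,1)$ on that interval, contrary to Theorem \ref{t1}(a).
\end{proof}

The obstruction extends to the ratio and the difference of the two means, and to the difference of the two rates.

\begin{theorem}\label{t2}
Let $\psi$ be a nonconstant real rational function of $(\theta_1,\theta_2)$. If a confidence set for $\psi$ based on $S$ has coverage $\beta$ on a nonempty open set of parameters, then $\psi$ is a function of $\lambda$ alone. Conversely, if $\psi$ is a function of $\lambda$ alone, then some confidence set based on $W$ has unconditional coverage $\beta$ wherever $\psi$ is defined.
\end{theorem}
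\begin{proof} See Appendix A. \end{proof}

\noindent {\bf Comment:} The converse is elementary, and exact inference for $\lambda$ is the one-sample problem of \cite{cho}. The negative assertions of Theorems \ref{t1} and \ref{t2} use only the form of the likelihood and the fact that a small $W$ forces the largest possible number of failures. Their proofs therefore apply also to Type-I, Type-II, progressive Type-II, and Type-I and Type-II hybrid censoring.

\section{\sc Least Coverage Error of Monotone Limits}

Approximate exactness can be obtained in useless ways, for example by letting a remote decimal digit of $W$ decide between the empty set and the whole line. Some structure is thus needed for a quantitative bound. We call $U=U(D_1,J,W)\in[0,\infty]$ a \emph{monotone limit} if, for each fixed $J$, it is nondecreasing in $W$ and nonincreasing in $D_1$. In words, more time on test does not lower the limit for $\theta_1$, and reassigning a failure from Cause 2 to Cause 1 does not raise it.

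For example, under the Beta-Gamma prior of \cite{koley}, the posterior makes $\lambda$ and $p$ independent, with distributions Gamma$(a_0+J,b_0+W)$ and Beta$(a_1+D_1,a_2+D_2)$. So every posterior quantile of $\theta_1=1/(\lambda p)$ is a monotone limit.

For $0<\rho<1/2$ put
\[
\err(U,\rho)=\sup_{\lambda>0,\ \rho\le p\le2\rho}\big|P(\theta_1\le U\mid\cE)-\beta\big|,
\qquad \err^*(\rho)=\inf_{U\ \rm monotone}\err(U,\rho).
\]
The limit may depend on the scheme and on $\rho$. The choices $\beta=\alpha/2$ and $\beta=1-\alpha/2$ correspond to the two endpoints of an equal-tailed interval. Define
\[
\Psi(s)=\sup_y|E\,\saw(y+s\xi)|,\qquad s\ge0 .
\]
Further smoothing cannot increase the supremum, so $\Psi$ is nonincreasing. We have $\Psi(0)=1/2$, and for $s>0$ the Fourier series of the sawtooth gives
\[
\Psi(s)=\max_y\sum_{i=1}^\infty e^{-2\pi^2i^2s^2}\,\frac{\sin(2\pi iy)}{\pi i}>0 .
\]

\begin{theorem}\label{t3}
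Fix $\beta$. Consider a sequence of schemes and of numbers $\rho$ such that $k\rho\to\infty$ and $\rho\sqrt k\to s\in[0,\infty)$.
\begin{enumerate}
\item[(a)] For arbitrary $n,m,T,R_1,\ldots,R_m$,
\[
\liminf\sqrt{k\rho}\ \err^*(\rho)\ \ge\ \varphi(z)\Psi(s).
\]
\item[(b)] If $n=O(k)$ and $\liminf m/k>1$, then for arbitrary $T,R_1,\ldots,R_m$,
\[
\lim\sqrt{k\rho}\ \err^*(\rho)=\varphi(z)\Psi(s).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices B and C. \end{proof}

The limit that attains the bound is as follows. Let
\begin{equation}\label{tau}
\tau(x)=x+z\sqrt x+(z^2+2)/6,\qquad l=\min\{j:\gamma_{j+1}<k^{3/4}\}.
\end{equation}
Since $m-l\le\gamma_{l+1}<k^{3/4}$, the conditions of (b) make $l-k$ of order $k$. For $k\le j\le m$, let $\bar j$ be a point of $\{k\}\cup\{l,\ldots,m\}$ nearest to $j$. Let $\chi_j=(1-k^{-3/4}|j-\bar j|)_+$, and let $u_j$ be the fractional part of $j\sqrt2$. For $x\ge x_0=4z^2+1$ define
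\begin{equation}\label{nu}
\nu_j(x)=
\begin{cases}
\big\lfloor\tau(x)+\chi_j\saw\big(\tau(x\bar j/j)\big)+u_j\big\rfloor,& \hbox{if } s>0,\\[2pt]
\lfloor\tau(x)+1/2\rfloor,& \hbox{if } s=0,
\end{cases}
\end{equation}
and put $\nu_j(x)=\nu_j(x_0)$ for $0<x<x_0$. With $W/0=\infty$, the limit is
\begin{equation}\label{U}
U^\circ=W\big/\inf\{x>0:\nu_J(x)>D_1\}.
\end{equation}
The two lines of (\ref{nu}) agree when $\bar j=j$. When the test stops at time $T$, the variable $W$ varies less than under failure censoring, and $u_J$ draws the missing smoothing from $J$. The term containing $\chi_j$ joins these two regimes.

\noindent {\bf Comment:} The bound depends on the scheme only through the guaranteed number of failures $k$. If $k\rho$ is much smaller than $\sqrt k$, the constant is $\varphi(z)/2$, and the continuity of $W$ is of no help. The constant then falls quickly. For $s=0.1$, $0.25$ and $0.5$, the values of $\Psi(s)$ are about $0.29$, $0.093$ and $0.0023$, and $\Psi(s)\sim e^{-2\pi^2s^2}/\pi$ as $s\to\infty$. There is thus no conflict with the good simulated coverage in \cite{koley}, where the two causes are about equally likely.

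\section{\sc Conclusion}

The exact distributions of the MLEs cannot be turned into exact confidence intervals for the mean of one exponential competing cause, and neither can any other nonrandomized use of the sufficient statistic. For a rare cause we have also found the least worst-case error of monotone limits, under the conditions of Theorem \ref{t3}(b). The results concern equality with the nominal level. They do not exclude conservative intervals, nor procedures that use randomization or the individual failure times. Theorem \ref{t3} treats each endpoint separately, and the errors at the two endpoints may partly cancel. The order of $\err^*(\rho)$ when $\rho\sqrt k\to\infty$ remains open.

\section*{\sc Appendix A: The Proofs of Theorems 1 and 2}

\begin{lemma}\label{l1}
There are functions $g_k,\ldots,g_m\ge0$, free of the parameters, such that
\[
P(J=j,\ W\in dw)=\lambda^je^{-\lambda w}g_j(w)\,dw .
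\]
For $0<w<T$, we have $g_m(w)=w^{m-1}/(m-1)!$ and $g_j(w)=0$ for $j<m$.
\end{lemma}
\begin{proof}
Consider the events $\{T<Z_k\}$, $\{Z_j\le T<Z_{j+1}\}$ for $k\le j<m$, and $\{Z_m\le T\}$. On each of them $J$ is constant, the observed failure times have density $\gamma_1\cdots\gamma_J\lambda^Je^{-\lambda W}$, and $W$ is a nonconstant affine function of these times. This gives the first assertion. Next, $W\ge T^*$ and $G_m/\lambda\ge Z_m$. So either of the inequalities $W<T$ and $G_m/\lambda<T$ implies $Z_m<T$, and then $J=m$ and $W=G_m/\lambda$. This gives the second assertion.
\end{proof}

Let $A$ be a Borel set of values of $S$, and put $F(\lambda,p)=P(S\in A,\ \cE)-\beta P(\cE)$. Let $I_j$ be the set of values of $D_1$ allowed by $\cE$ when $J=j$. Then
\begin{equation}\label{F}
F(\lambda,p)=\sum_{j=k}^m\lambda^j\int_0^\infty Q_j(w,p)\,e^{-\lambda w}g_j(w)\,dw,
\end{equation}
where
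\[
Q_j(w,p)=\sum_{d\in I_j}\{1_A(d,j,w)-\beta\}\binom jd p^d(1-p)^{j-d}.
\]
Since $\int e^{-xw}g_j(w)\,dw\le x^{-j}$ for $x>0$, formula (\ref{F}) extends $F$ analytically to $\{\re\lambda>0\}\times\mathbb C$. Each $Q_m(w,\cdot)$ belongs to the finite set
\[
\mathcal Q=\Big\{\sum_{d\in I_m}(\epsilon_d-\beta)\binom md p^d(1-p)^{m-d}:\ \epsilon_d\in\{0,1\}\Big\},
\]
which does not depend on $A$. The set $I_m$ is nonempty and the Bernstein polynomials are linearly independent, so $\mathcal Q$ does not contain the zero polynomial.

\begin{lemma}\label{l2}
Let $p(\lambda)$ be an algebraic function, analytic on an open interval of positive numbers, and suppose that $F(\lambda,p(\lambda))=0$ on that interval. Then $p(\lambda)$ is a constant, and this constant is a zero of a member of $\mathcal Q$.
\end{lemma}
\begin{proof}
We use the following standard fact. If the Laplace transform $\widehat f$ of $f$ converges absolutely and is $O(|\lambda|^ae^{-\varepsilon\re\lambda})$ in a right half-plane, for an integer $a\ge0$, then $f=0$ almost everywhere on $(0,\varepsilon)$. Indeed, invert $\lambda^{-a-2}\widehat f(\lambda)$ along $\re\lambda=x$ and let $x\to\infty$. It follows that the $(a+2)$-fold integral of $f$ vanishes on $(0,\varepsilon)$.

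An algebraic function has finitely many singular points. Continue $p(\lambda)$ along a path in $\re\lambda>0$ that avoids them, into a half-plane $\re\lambda>x_1$ with $x_1\ge1$ large. The identity $F(\lambda,p(\lambda))=0$ persists there. Since $p(\lambda)$ grows at most polynomially, for each $\varepsilon>0$ the contribution of $w\ge\varepsilon$ to (\ref{F}) is $O(|\lambda|^ae^{-\varepsilon\re\lambda})$ for some $a$. By Lemma \ref{l1}, for $0<\varepsilon<T$,
\begin{equation}\label{local}
\int_0^\varepsilon Q_m(w,p(\lambda))\,w^{m-1}e^{-\lambda w}\,dw=O(|\lambda|^ae^{-\varepsilon\re\lambda}).
\end{equation}
If $p(\lambda)\equiv p_0$, the fact above gives $Q_m(w,p_0)=0$ for almost all $w<\varepsilon$, as required.

Suppose that $p(\lambda)$ is not constant. By its Puiseux expansion at infinity, either $p(\lambda)=p_0+u(\lambda)$ with $p_0\in\mathbb C$, or $p(\lambda)=1/u(\lambda)$. Here
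\[
u(\lambda)=\sum_{i\ge1}c_i\lambda^{-i/q}\not\equiv0,
\]
$q$ is a positive integer, and the $c_i$ grow at most geometrically. After increasing $x_1$, the function $1/u$ has polynomial growth in the half-plane, and $u$ is the absolutely convergent Laplace transform of the locally integrable function
\[
\kappa(w)=\sum_{i\ge1}c_i\,w^{i/q-1}/\Gamma(i/q).
\]
In the first case expand $Q_m(w,p_0+u)$, and in the second case $u^mQ_m(w,1/u)$, as $\sum_{i=0}^mb_i(w)u^i$. Each $b_i$ is measurable and takes finitely many values, and there is no $w$ at which all of them vanish. Hence there is a smallest index $r$ such that $\{b_r\ne0\}$ has positive measure in every interval $(0,\delta)$. Choose $\varepsilon<T$ such that $b_i=0$ almost everywhere on $(0,\varepsilon)$ for all $i<r$. Put $f_i(w)=b_i(w)w^{m-1}1_{(0,\varepsilon)}(w)$ and
\[
f=f_r+\sum_{i=r+1}^m\kappa^{*(i-r)}*f_i ,
\]
where $*$ denotes convolution on $(0,\infty)$. The transform $\widehat f=\sum_{i\ge r}u^{i-r}\widehat f_i$ is the left side of (\ref{local}) multiplied by $u^{-r}$ or by $u^{m-r}$. It therefore satisfies a bound of the same form, and $f=0$ almost everywhere on $(0,\varepsilon)$. Dividing by $w^{m-1}$, we get, for almost all $w<\varepsilon$,
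\[
|b_r(w)|\le\sum_{i=r+1}^m\|b_i\|_\infty\Big(\int_0^w|\kappa|\Big)^{i-r}.
\]
The right side tends to $0$ with $w$. Since $b_r$ takes finitely many values, it vanishes almost everywhere near $0$. This contradicts the choice of $r$.
\end{proof}

\noindent {\sc Proof of Theorem \ref{t1}(a):} Fix $\theta_1$, let $A$ correspond to the event $\theta_1\in C(S)$, and suppose that the coverage is $\beta$ for all $\theta_2\in B$. The function $\lambda^{-m}F(\lambda,1/(\theta_1\lambda))$ is bounded and analytic in $\re\lambda>c=1/(2\theta_1)$. For $b\in B$ it vanishes at $c+x_b$, where $x_b=c+1/b$. Now $x_b/(1+x_b^2)$ is at least a constant multiple of $\min\{b,1\}$, so $\sum_bx_b/(1+x_b^2)=\infty$. The zeros violate the Blaschke condition for a half-plane, and the function vanishes identically. This contradicts Lemma \ref{l2} with $p(\lambda)=1/(\theta_1\lambda)$. \qed

For part (b) we use the Remez inequality of Borwein and Erd\'elyi \cite{BE}. It states that if $0=e_0<e_1<\cdots$, $\sum_{i\ge1}1/e_i<\infty$ and $\delta>0$, then there is a constant $c$, depending only on $(e_i)$ and $\delta$, such that
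\begin{equation}\label{remez}
\sup_{[0,\varrho]}|f|\le c\sup_K|f|
\end{equation}
for all $f$ in the linear span of the $x^{e_i}$ and all $K\subset[\varrho,1]$ of Lebesgue measure at least $\delta$.

\begin{lemma}\label{l3}
Let $\sum_{b\in B}b<\infty$, and let $K\subset(0,1)$ have positive measure. There is a bounded function $h$ on $K$, not almost everywhere zero, with $\int_Kh(x)x^{1/b}dx=0$ for all $b\in B$.
\end{lemma}
\begin{proof}
We may enlarge $B$ to an infinite summable set, so that (\ref{remez}) applies to the exponents $1/b$. Choose $\varrho$ such that $K_1=K\cap(0,\varrho)$ and $K_2=K\cap[\varrho,1)$ both have positive measure. Let $f$ lie in the span of the $x^{1/b}$. By Markov's inequality, $|f|\le2|K_2|^{-1}\int_{K_2}|f|$ on a subset of $K_2$ of measure at least $|K_2|/2$. Hence $|\int_{K_1}f|\le c'\int_{K_2}|f|$, with $c'$ independent of $f$. By the Hahn--Banach theorem there is an $h_2\in L^\infty(K_2)$ with $\int_{K_1}f=\int_{K_2}h_2f$ for all such $f$. Take $h=1$ on $K_1$ and $h=-h_2$ on $K_2$.
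\end{proof}

\noindent {\sc Proof of Theorem \ref{t1}(b):} We use the extreme point argument for Lyapunov's theorem, as in Lindenstrauss \cite{lind} and Kingman and Robertson \cite{KR}. Fix $\theta_1$. On the triples $(d,j,w)$ with $d\in I_j$, let $\mu$ be the finite measure with density $v_{dj}(w)=\binom jd\theta_1^{-d}e^{-w/\theta_1}g_j(w)$. When $\theta_2=b$, the conditional density of $S$ given $\cE$, with respect to $\mu$, is $f_b=c_b\,b^{d-j}e^{-w/b}$ for a constant $c_b$. The set
\[
\Big\{\phi\in L^\infty(\mu):\ 0\le\phi\le1,\ \int\phi f_b\,d\mu=\beta\hbox{ for all }b\in B\Big\}
\]
is convex and weak$^*$ compact, and it contains the constant $\beta$. So it has an extreme point $\phi$.

Suppose that $\phi$ is not an indicator. Then there are $d,j$, a number $\delta>0$, and a set $L$ of positive Lebesgue measure, such that $\delta\le\phi(d,j,w)\le1-\delta$ and $v_{dj}(w)\ge\delta$ for $w\in L$. Apply Lemma \ref{l3} to $K=\{e^{-w}:w\in L\}$. Let $\phi_1(d,j,w)=h(e^{-w})e^{-w}/v_{dj}(w)$ for this pair $(d,j)$ and $w\in L$, and let $\phi_1=0$ elsewhere. Then $\phi_1$ is bounded and nonzero, and $\int\phi_1f_b\,d\mu=0$ for all $b\in B$. So $\phi\pm\varepsilon\phi_1$ belong to the set for small $\varepsilon$, a contradiction. Thus $\phi$ is the indicator of a Borel set $A_{\theta_1}$, and $C(S)=\{\theta_1:S\in A_{\theta_1}\}$ has the required coverage. \qed

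\noindent {\sc Proof of Theorem \ref{t2}:} The function $\psi$ is rational in $(\lambda,p)$. Suppose that the coverage is $\beta$ on an open set and that $\partial\psi/\partial p\not\equiv0$. If also $\partial\psi/\partial\lambda\not\equiv0$, choose a point of the open set at which both derivatives are nonzero. Near it, the level curve $\psi=c$ is the graph of a nonconstant analytic algebraic function $p(\lambda)$. Lemma \ref{l2}, applied to the event $c\in C(S)$, gives a contradiction. If $\partial\psi/\partial\lambda\equiv0$, the same lemma shows that every $p_0$ in some interval is a zero of a member of $\mathcal Q$. This is impossible, since there are finitely many such zeros.

Conversely, if $\psi$ depends only on $\lambda$, each equation $\psi=c$ has finitely many solutions $\lambda$. The distribution of $W$ depends only on $\lambda$ and has no atoms. By Lyapunov's convexity theorem \cite{lind}, there is a Borel set $A_c$ with $P_\lambda(W\in A_c)=\beta$ at all these solutions. Take $C=\{c:W\in A_c\}$. \qed

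\section*{\sc Appendix B: The Proof of Theorem 3(a)}

The assumptions imply $k\to\infty$ and $\rho\to0$. Uniformly for $\rho\le p\le2\rho$, we have $1-P(\cE)\le(1-p)^k+p^k=o((k\rho)^{-1/2})$. So in both parts of Theorem \ref{t3} we may work with unconditional probabilities. From now on $C$ denotes a constant that may change from line to line.

\begin{lemma}\label{l4}
Let $D\sim\Bin(j,p)$ and $\mu=jp$, and suppose that $p\mu\le K$. For all sufficiently large $\mu$ and all integers $a$, with $r=a-\tau(\mu)$,
\[
\Big|P(D<a)-\beta-\frac{\varphi(z)\,r}{\sqrt\mu}\Big|\le\frac{C(1+r^2)}{\mu},
\]
where $C$ depends only on $K$ and $\beta$.
\end{lemma}
\begin{proof}
For $|r|\ge\sqrt\mu$ the claim is trivial. Put $\sigma^2=\mu(1-p)$ and $y=(a-\frac12-\mu)/\sigma$. By Uspensky \cite[Chapter VII]{usp}, for $\sigma\ge5$ and with an absolute constant in the remainder,
\[
P(D<a)=\Phi(y)+\frac{1-2p}{6\sigma}(1-y^2)\varphi(y)+O(\sigma^{-2}).
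\]
If $|r|\le\sqrt\mu$, then $y=z+\{r+(z^2-1)/6\}/\sqrt\mu+O(1/\mu)$, because $p\le K/\mu$. Taylor expansion at $z$ completes the proof.
\end{proof}

The next lemma gives the constant. It says that, after normal smoothing, no staircase with integer values is closer to a straight line of slope one than the staircase with equal steps.

\begin{lemma}\label{l5}
Let $s>0$, and let $M:\mathbb R\to\mathbb Z$ be nondecreasing. If $M(y+s\xi)$ is integrable and $|EM(y+s\xi)-y|\le A$ for all $y$, then $A\ge\Psi(s)$.
\end{lemma}
\begin{proof}
The variable $M(y+1+s+s\xi)-M(y-s+s\xi)$ is non-negative, has mean at most $1+2s+2A$, and is at least $M(y+1)-M(y)$ when $|\xi|\le1$. So $M(y+1)-M(y)$ is bounded. Hence $EM(y+s\xi)-M(y)$ is bounded, and so is
\[
f(y)=M(y)-\lfloor y+1/2\rfloor .
\]
Suppose that $\delta=\Psi(s)-A>0$. We have
\[
Ef(y+s\xi)=\{EM(y+s\xi)-y\}-E\,\saw(y+s\xi).
\]
The last term is continuous, odd and of period one, so it takes both values $\pm\Psi(s)$ in every period. Thus $Ef(y+s\xi)$ is alternately $\ge\delta$ and $\le-\delta$ along a sequence having two points in each period. For a positive integer $L$, let $f_L=f1_{[-L,L]}$. Since $f$ is bounded, there is an $L_0$, independent of $L$, such that $|Ef_L(y+s\xi)-Ef(y+s\xi)|<\delta$ for $|y|\le L-L_0$. Therefore $y\mapsto Ef_L(y+s\xi)$ has at least $4L-C$ sign changes.

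On the other hand, if $x<x'$ and $f(x)>0>f(x')$, then
\[
\lfloor x'+1/2\rfloor\ge M(x')+1\ge M(x)+1\ge\lfloor x+1/2\rfloor+2 .
\]
So $f_L$ changes from positive to negative at most $L$ times, and has at most $2L+1$ sign changes, zeros being ignored. Convolution of a bounded function with a normal density does not increase the number of sign changes, see Karlin \cite{karlin}. For large $L$ this is a contradiction.
\end{proof}

\noindent {\sc Proof of Theorem \ref{t3}(a):} Suppose that, along a subsequence, there are monotone limits with $\err(U,\rho)\le A\varphi(z)/\sqrt{k\rho}$. We show that $A\ge\Psi(s)$.

\noindent \underline{Step 1: Reduction to $k$ failures.} For each $k$, fix $\theta_1\ge knT/\rho$ and let only $\theta_2$ vary. For $p\ge\rho$ we have $P(Z_k\le T)\le n\lambda T\le1/k$. Outside this event, $J=k$ and $(D_1,W/\theta_1)=(D,pG_k)$. Here $D\sim\Bin(k,p)$ counts the failures from Cause 1 among the first $k$, and it is independent of $G_k$.

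Let $\nu(x)$ be the number of $d\in\{0,\ldots,k\}$ with $U(d,k,\theta_1x)\ge\theta_1$, and let $\nu(x)=0$ for $x\le0$. By monotonicity, $\nu$ is nondecreasing, and $\theta_1\le U(d,k,\theta_1x)$ if and only if $d<\nu(x)$. Put
\[
F_\mu(a)=P\{\Bin(k,\mu/k)<a\},\quad \mu_1=k\rho+3\sqrt{k\rho},\quad \eta_y=(\mu_1+y)(G_k/k-1).
\]
For large $k$ and $|y|\le2\sqrt{\mu_1}$, the number $p=(\mu_1+y)/k$ lies in $[\rho,2\rho]$. Uniformly in such $y$, the variables $\eta_y$ have bounded second moments, and
\begin{equation}\label{cov}
\sqrt{\mu_1}\,\big|EF_{\mu_1+y}\big(\nu(\mu_1+y+\eta_y)\big)-\beta\big|\le A\varphi(z)+o(1).
\end{equation}
For fixed $y$, the variable $\eta_y$ converges in distribution to $s\xi$.

\noindent \underline{Step 2: A growth bound.} Let $H(x)=\sqrt{\mu_1}\{F_{\mu_1}(\nu(\mu_1+x))-\beta\}$. This function is nondecreasing, and $|H|\le\sqrt{\mu_1}$. We claim that
\begin{equation}\label{growth}
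|H(x)|\le C(1+|x|)\quad\hbox{for all }x,
\end{equation}
with $C$ independent of $k$. For $|\mu-\mu_1|\le2\sqrt{\mu_1}$,
\begin{equation}\label{lip}
|\partial F_\mu(a)/\partial\mu|=P\{\Bin(k-1,\mu/k)=a-1\}\le C/\sqrt{\mu_1}.
\end{equation}
So (\ref{cov}) gives $|EH(y+\eta_y)|\le C(1+|y|)$ for $|y|\le2\sqrt{\mu_1}$. Choose a constant $b$ such that $P(|\eta_y|\le b,\ |\eta_{-y}|\le b)\ge1/2$ in this range. For $y\ge0$ we always have $(y+\eta_y)-(-y+\eta_{-y})=2yG_k/k\ge0$. Hence, for $b\le y\le2\sqrt{\mu_1}$,
\[
H(y-b)-H(b-y)\le2E\{H(y+\eta_y)-H(-y+\eta_{-y})\}\le C(1+y).
\]
It follows that $|H(x)-H(0)|\le C(1+|x|)$ for $|x|\le\sqrt{\mu_1}$, and for larger $|x|$ this is trivial. Finally $|EH(\eta_0)|\le C$ gives $|H(0)|\le C$, which proves (\ref{growth}).

\noindent \underline{Step 3: Passage to the limit.} Fix $x$, and put $r=\nu(\mu_1+x)-\tau(\mu_1)$. By (\ref{growth}) and the central limit theorem, $r=o(\sqrt{\mu_1})$. Lemma \ref{l4} then gives $H(x)=\{\varphi(z)+o(1)\}r+o(1)$, so $r=O(1)$. By Helly's selection theorem, along a further subsequence, $\nu(\mu_1+x)-\lfloor\tau(\mu_1)\rfloor$ converges for every $x$ to a nondecreasing integer-valued function $M(x)$. We may also assume that the fractional part of $\tau(\mu_1)$ converges to some $c$.

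Fix $y$; if $s=0$, let it be a continuity point of $M$. Since $\tau(\mu_1+y)-\tau(\mu_1)\to y$, Lemma \ref{l4} shows that
\[
\sqrt{\mu_1}\,\big\{F_{\mu_1+y}\big(\nu(\mu_1+y+\eta_y)\big)-\beta\big\}\ \longrightarrow\ \varphi(z)\{M(y+s\xi)-y-c\}
\]
in distribution. By (\ref{growth}) and (\ref{lip}), the left side is at most $C(1+|y|+|\eta_y|)$ in absolute value, so it is uniformly integrable. Now (\ref{cov}) yields
\[
|EM(y+s\xi)-y-c|\le A .
\]
If $s>0$, apply Lemma \ref{l5} to $M(\cdot-c)$. If $s=0$, then $M$ is not constant, so it has a jump of size at least one. Approaching the jump from both sides gives $A\ge1/2=\Psi(0)$. \qed

\section*{\sc Appendix C: The Proof of Theorem 3(b)}

Throughout, $n=O(k)$ and $\liminf m/k>1$. Put $V=\lambda W$ and $X=W/\theta_1=pV$.

\begin{lemma}\label{l6}
For large $k$, the limit $U^\circ$ is monotone, and $\theta_1\le U^\circ$ if and only if $D_1<\nu_J(X)$.
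\end{lemma}
\begin{proof}
By (\ref{U}), it is enough to show that each $\nu_j$ is nondecreasing and right-continuous. The function $\tau$ is increasing on $[x_0/2,\infty)$, which settles the cases $s=0$ and $\chi_j\in\{0,1\}$. Otherwise put $\delta=1-\chi_j$ and $c=\bar j/j$. Then $|c-1|\le\delta k^{-1/4}\le\delta/2$ for $k\ge16$. The argument of the floor in (\ref{nu}) equals
\[
\{\tau(x)-\chi_j\tau(cx)\}+\chi_j\lfloor\tau(cx)+1/2\rfloor+u_j .
\]
For $x\ge x_0$, the second term is nondecreasing and right-continuous. The derivative of the first is
\[
1-\chi_jc+\frac{z(1-\chi_j\sqrt c)}{2\sqrt x}\ \ge\ \frac\delta2-\frac{\delta|z|}{\sqrt x}\ \ge\ 0 .\qedhere
\]
\end{proof}

Now take an arbitrary sequence of parameters with $\lambda>0$ and $\rho\le p\le2\rho$. Put $V(t)=\lambda\int_0^t\gamma_{N(u)+1}du$. The process $N(t)-V(t)$ is a square integrable martingale with quadratic variation $N(t)\le m$. Stopping it at $T^*$ gives
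\begin{equation}\label{wald}
E(V-J)=0,\qquad E(V-J)^2\le m .
\end{equation}
Let $a_j=\sum_{i\le j}1/\gamma_i$, $j^*=\max\{0\le j\le m:a_j\le\lambda T\}$ and $j_0=\max\{k,j^*\}$.

\begin{lemma}\label{l7}
We have $J=j_0+O_P(\sqrt k)$ and $\max\{J,l\}=\max\{j_0,l\}+o_P(\sqrt k)$. Moreover, $(V-J)/\sqrt{j_0}$ converges in distribution to $\xi$.
\end{lemma}
\begin{proof}
The variable $\gamma_j(\lambda Z_j-a_j)$ has mean zero and variance $v_j=\sum_{i\le j}\gamma_j^2/\gamma_i^2$. Let $h$ be a positive integer. If $j>j^*$ and $j+h\le m$, then
\[
\gamma_j\lambda(Z_{j+h}-T)\ge\gamma_j(\lambda Z_j-a_j)+Y_{j+1}+\cdots+Y_{j+h}.
\]
If $1\le j\le j^*-h$, then $\gamma_j(\lambda T-a_j)\ge h$. So Chebyshev's inequality gives
\begin{align*}
P\{N(T)\ge j+h\}&\le(v_j+h)/h^2 &&\hbox{for } j^*<j\le m,\\
P\{N(T)<j\}&\le v_j/h^2 &&\hbox{for } 1\le j\le j^*-h.
\end{align*}
Since $v_j\le m$, the first assertion follows. For $j>l$ we have $\gamma_j<k^{3/4}$, and $\gamma_i\ge m-i+1$ gives $v_j\le\sum_{i\ge1}\min\{1,k^{3/2}/i^2\}=O(k^{3/4})$. Take $h=\lceil k^{2/5}\rceil$. Use the first bound with $j=\max\{j_0,l\}+1$ if this is at most $m$, and the second with $j=j^*-h$ if this exceeds $l$. In the excluded cases the corresponding deviation cannot exceed $h$. This proves the second assertion. Finally, $0\le V-G_J\le\max_iY_i=O_P(\log k)$ and $J/j_0\to1$ in probability. The last assertion follows from Anscombe's central limit theorem for random sums.
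\end{proof}

The next lemma shows that $u_J$ acts as an independent uniform variable on the event $\Omega=\{k<J<l\}$. Put $\Delta=(\Delta_1,\Delta_2)=(J-j_0,\,V-j_0)/\sqrt k$.

\begin{lemma}\label{l8}
For every integer $b\ne0$ and all real $y_1,y_2$,
\[
E\big[\exp\{2\pi\ii bu_J+\ii y_1\Delta_1+\ii y_2\Delta_2\};\ \Omega\big]\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Choose the time unit so that $\lambda=1$. If $T<k/(2n)$, then $P(\Omega)\le P(G_k\le k/2)\to0$. We may therefore assume that $T$ is bounded away from zero. Let $\omega=y_2/\sqrt k$, and for $0\le j\le m$ put
\[
q_j(t)=E[e^{\ii\omega V(t)};N(t)=j]=\gamma_1\cdots\gamma_j\int_{0<z_1<\cdots<z_j<t}e^{-(1-\ii\omega)V(t)}\,dz_1\cdots dz_j .
\]
In the integral, $V(t)=\sum_{i\le j}(1+R_i)z_i+\gamma_{j+1}t$. We differentiate in $t$ in two ways, first directly and then after substituting $z_i=tx_i$. For $j\ge1$ this gives
\begin{align}
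q_j'(t)&=\gamma_jq_{j-1}(t)-(1-\ii\omega)\gamma_{j+1}q_j(t),\label{fwd}\\
tq_j'(t)&=E\big[\{N(t)-(1-\ii\omega)V(t)\}e^{\ii\omega V(t)};\ N(t)=j\big].\label{scale}
\end{align}
The martingale gives $E|N(T)-V(T)|\le\sqrt m$ and $EV(T)\le m$. So $\sum_j|q_j'(T)|=O(\sqrt k)$ by (\ref{scale}). By (\ref{fwd}),
\[
\sum_{j=1}^m|\gamma_jq_{j-1}(T)-\gamma_{j+1}q_j(T)|\le\sum_{j=1}^m|q_j'(T)|+|\omega|n=O(\sqrt k).
\]
The sequence $\gamma_{j+1}q_j(T)$ vanishes at $j=m$, so its maximum modulus is $O(\sqrt k)$ as well. For $j<l$, the sequence $1/\gamma_{j+1}$ is monotone and at most $k^{-3/4}$. Hence $(q_j(T))_{k<j<l}$ has maximum modulus and total variation $O(k^{-1/4})$.

On $\Omega$ we have $J=N(T)$ and $V=V(T)$. The expectation in the lemma therefore has modulus $|\sum_{k<j<l}\zeta^jq_j(T)|$, where $\zeta=\exp(2\pi\ii b\sqrt2+\ii y_1/\sqrt k)$. For large $k$, the number $\zeta$ is bounded away from $1$, and summation by parts bounds the sum by $O(k^{-1/4})$.
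\end{proof}

\noindent {\sc Proof of Theorem \ref{t3}(b):} The variable $r=\nu_J(X)-\tau(X)$ is bounded by a constant, and $P(X\ge x_0)\to1$. By (\ref{tau}),
\[
\nu_J(X)-\tau(pJ)=r+p(V-J)\{1+O((k\rho)^{-1/2})\},
\]
with a nonrandom bound on the remainder. This variable has a bounded second moment, by (\ref{wald}) and $p^2m=O(1)$. Apply Lemma \ref{l4} conditionally on $(J,W)$. The ratio $j_0/J$ is bounded and tends to $1$ in probability, so Lemma \ref{l6} and (\ref{wald}) give
\[
\sqrt{pj_0}\,\{P(\theta_1\le U^\circ)-\beta\}=\varphi(z)\,E\big[\sqrt{j_0/J}\,\{r+p(V-J)\}\big]+o(1)=\varphi(z)\,Er+o(1).
\]
The parameter sequence was arbitrary and $pj_0\ge k\rho$. In view of part (a), it remains to prove that $\limsup|Er|\le\Psi(s)$. If $s=0$ this is clear, since $|r|\le1/2$ when $X\ge x_0$.

Let $s>0$. When $X\ge x_0$ we can write $r=r_1+r_2$, where
\[
r_1=\chi_J\saw\big(\tau(X\bar J/J)\big),\qquad r_2=\lfloor\Theta+u_J\rfloor-\Theta,\qquad\Theta=\tau(X)+r_1 .
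\]
Passing to a subsequence, we may assume that $p\sqrt k\to s_1$, $p\sqrt{j_0}\to s_2$ and $\chi_{j_0}\to\chi$, where $s\le s_1\le s_2<\infty$. We may also assume that $\tau(p\bar j_0)\to c_1$ and $\tau(pj_0)\to c_2$ modulo one.

\noindent \underline{The term $r_1$.} The map $j\mapsto\chi_j$ has Lipschitz constant $k^{-3/4}$, so $\chi_J\to\chi$ in probability. If $\chi=0$, then $r_1\to0$ in probability. If $\chi>0$, then either $j_0<k+k^{3/4}$ or $j_0>l-k^{3/4}$. With probability tending to one, $\bar J=k$ in the first case and $\bar J=\max\{J,l\}$ in the second. In both cases Lemma \ref{l7} gives $\bar J=\bar j_0+o_P(\sqrt k)$ and $\bar J/J\to1$, so
\[
X\bar J/J=p\bar J+p(V-J)\bar J/J=p\bar j_0+p(V-J)+o_P(1).
\]
Now $\tau'(x)\to1$ as $x\to\infty$, and $p(V-J)$ has the continuous limit distribution of $s_2\xi$. Thus, whatever the value of $\chi$,
\begin{equation}\label{r1}
r_1=\chi\saw\big(c_1+s_1(\Delta_2-\Delta_1)\big)+o_P(1),
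\end{equation}
and
\[
|Er_1|\longrightarrow\chi\,|E\,\saw(c_1+s_2\xi)|\le\Psi(s_2)\le\Psi(s).
\]

\noindent \underline{The term $r_2$.} Outside $\Omega$ we have $\bar J=J$, so $\Theta$ is an integer and $r_2=0$. By Lemma \ref{l7}, the vector $\Delta$ is tight, and $\Delta_2-\Delta_1$ has a nondegenerate normal limit. By Lemma \ref{l8}, along a further subsequence, the measures $P\{(u_J,\Delta)\in\cdot\,,\ \Omega\}$ converge weakly to the product of the uniform distribution on $\mathbb R/\mathbb Z$ and a finite measure $\Lambda$ on $\mathbb R^2$. Under $\Lambda$, the difference of the two coordinates has no atoms. By (\ref{r1}), modulo one,
\[
\Theta=c_2+s_1\Delta_2+\chi\saw\big(c_1+s_1(\Delta_2-\Delta_1)\big)+o_P(1),
\]
and the function of $\Delta$ on the right is continuous $\Lambda$-almost everywhere. The function $(a,u)\mapsto\lfloor a+u\rfloor-a$, for $0\le u<1$, is bounded and has period one in $a$. It is continuous unless $u=0$ or $a+u$ is an integer, and its integral over $u$ is zero for every $a$. The continuous mapping theorem gives $Er_2\to0$.

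Hence every subsequence has a further subsequence along which $\limsup|Er|\le\Psi(s)$, and the proof is complete. \qed

\end{document}
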